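# Superposition and decimation in the orthogonal-unitary transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the classical weights, every second level of two superposed orthogonal ensembles forms a unitary ensemble. We show in what sense this survives the breaking of time reversal symmetry. Take two independent Gaussian or Laguerre ($a\ge0$) orthogonal-unitary transitions with a common initial weight and sizes differing by at most one. Their superposition has the same law, as a process in the transition parameter, as that of two unitary flows started from its alternate levels. For suitable weights and sizes one of these flows is stationary, and in the circular case with equal sizes both are. In the Gaussian and Laguerre cases, all that the superposed motion reveals about the origin of the initial levels is a non-crossing pairing. For two orthogonal ensembles of equal size, this pairing is distributed as that of the level lines of the Gaussian free field. At the soft edge, the larger of two independent copies of the top level is expressed, jointly for all values of the parameter, through one Airy$_2$ process and one Brownian motion.

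## 1 Introduction

The spectrum of a chaotic Hamiltonian is modelled by an orthogonal ensemble when there is a conventional time reversal symmetry, and by a unitary ensemble when there is none. Order the levels as $x_1>\dots>x_m$ and put $\Delta(x)=\prod_{j<k}(x_j-x_k)$. The two probability density functions (p.d.f.'s) are

$$
\mathrm{OE}_m(f):\ \frac1C\prod_{j=1}^m f(x_j)\,\Delta(x),\qquad \mathrm{UE}_m(w):\ \frac1{C'}\prod_{j=1}^m w(x_j)\,\Delta(x)^2 . \tag{1.1}
$$

A gradual loss of the symmetry is described by Dyson's Brownian motion [9, 21]. A real matrix $M(0)$ is the starting point of a complex matrix Ornstein–Uhlenbeck process, so that for each $\tau$

$$
M(\tau)\overset{d}{=}e^{-\tau}M(0)+(1-e^{-2\tau})^{1/2}\,W. \tag{1.2}
$$

In the Gaussian case $W$ is Hermitian with density proportional to $e^{-\mathrm{Tr}\,W^2}$, and the levels are the eigenvalues of $M$. In the Laguerre case $W$ is $(m+a)\times m$ with density proportional to $e^{-\mathrm{Tr}\,W^\dagger W}$, and the levels are the eigenvalues of $M^\dagger M$. We call the motion of the levels a *flow*. Forrester, Nagao and Honner [12] computed the hard and soft edge correlations of flows with orthogonal and symplectic initial conditions.

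The ensembles (1.1) are also linked in a second way. Dyson [9] conjectured, and Gunson [16] proved, that the alternate levels of two superposed circular orthogonal ensembles form a circular unitary ensemble. Forrester and Rains [13] found the versions on the line, for example

$$
\mathrm{even}\big(\mathrm{OE}_N(e^{-x^2/2})\cup \mathrm{OE}_{N+1}(e^{-x^2/2})\big)=\mathrm{UE}_N(e^{-x^2}). \tag{1.3}
$$

Here "even" selects $x_2,x_4,\dots$. Such relations are reviewed in [11].

What becomes of (1.3) when both orthogonal ensembles are set in motion? Read literally, it fails at once. For $\tau>0$ the levels of each spectrum repel quadratically. Two successive alternate levels at distance $\delta$ enclose a third, and two of these three belong to the same spectrum. The alternate levels therefore have spacing density $O(\delta^3)$, which is too small for a unitary ensemble.

A formula of [12, §4.1] suggests that something survives nevertheless. It gives the soft edge density at scaled parameter $t>0$ as

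$$
\rho_1(s;t)=\int_0^\infty \mathrm{Ai}(s+v)^2\,dv+\frac12\,\mathrm{Ai}(s)\int_0^\infty \mathrm{Ai}(s-v)e^{-vt}\,dv. \tag{1.4}
$$

The first term is the unitary density. With $\frac12$ replaced by $1$, (1.4) would be the density of a unitary ensemble with a near-critical rank one perturbation [17, 3]. So $2\rho_1$ is a sum of two densities of unitary type, and one of them does not depend on $t$.

We show that there is an exact identity of this kind for the whole finite system. Let $X,X'$ be independent flows started from the two ensembles on the left of (1.3). Then there is a coupling in which

$$
X(\tau)\cup X'(\tau)=Y(\tau)\cup Z(\tau)\qquad\text{for all }\tau\ge0, \tag{1.5}
$$

where $Y$ is the *stationary* flow of $N$ levels and $Z$ is the flow of a bordered GUE matrix. The unitary ensemble thus stays inside the superposition for all $\tau$, although it leaves the even positions.

The closest dynamical results that we know are those of Assiotis, O'Connell and Warren [1, §3.11]. There two families of particles are kept interlaced by reflection, and their law at a fixed time is matched with a static superposition. In (1.5) the families move independently and cross, and the symmetry class changes with $\tau$.

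In Section 2 we find all linear relations between the laws of superposed flows, and deduce the superposition identity for an arbitrary initial weight. Section 3 treats the Laguerre ensemble. A version with a discrete parameter leads there to an identity at the soft edge, for which we quote the convergence theorems of [7, 8]. Section 4 proves (1.5), and shows that the inclusion of a unitary spectrum has no symplectic counterpart at the soft edge.

In Section 5 we determine what the superposed motion reveals about which initial level belongs to which spectrum. Section 6 discusses connections with the Gaussian free field, other initial conditions, the bulk and the KPZ fixed point. A determinant identity is proved in the Appendix.

## 2 Revision and extension of the formalism

Let $p_\tau(x,y)$ be the transition density of one of the diffusions

$$
d\xi=-\xi\,d\tau+db,\qquad d\xi=2(a+1-\xi)\,d\tau+2\sqrt{\xi}\,db , \tag{2.1}
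$$

where $b$ is standard Brownian motion. These are the Gaussian and Laguerre cases, with invariant weights $w(x)=e^{-x^2}$ and $w(x)=x^ae^{-x}$. We assume $a\ge0$ throughout.

The flow of $m$ levels is the continuous Markov process with Green function

$$
G_m(x,y;\tau)=e^{c_m\tau}\,\frac{\Delta(y)}{\Delta(x)}\,\det[p_\tau(x_j,y_k)]_{j,k=1}^m , \tag{2.2}
$$

where $c_m=m(m-1)/2$ and $c_m=m(m-1)$ respectively [12, §2], [10, Ch. 11], [20]. Its levels never meet, and from every starting point its law tends to $\mathrm{UE}_m(w)$. It is realized by (1.2), provided $a$ is an integer in the Laguerre case.

### 2.1 Superposed flows

Write $Q^x$ for the law of independent copies $\xi_1,\xi_2,\dots$ of (2.1) started from $x_1,x_2,\dots$, and $Q^x[\,\cdot\,]$ for the expectation. If $\Phi$ is antisymmetric, then

$$
\int_{y_1>\dots>y_m}\det[p_\tau(x_j,y_k)]\,\Phi(y)\,dy=\int\prod_j p_\tau(x_j,y_j)\,\Phi(y)\,dy,
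$$

and the result is antisymmetric in $x$.

Let $F$ be a bounded function of the configurations at finitely many times, the last being $T$, which is symmetric in each configuration. In the corresponding product of Green functions the intermediate factors $\Delta$ cancel. Applying the last identity repeatedly, from $T$ backwards, gives

$$
\Delta(x)\,\mathbb E^x[F]=e^{c_mT}\,Q^x\big[F\,\Delta(\xi(T))\big]. \tag{2.3}
$$

This form of the Karlin–McGregor formula is known; it underlies Katori's determinantal martingales [18].

Now fix $x_1>\dots>x_n$ and sizes $n_1+\dots+n_r=n$. Let $S=(S_1,\dots,S_r)$ be a partition of $\{1,\dots,n\}$ with $|S_i|=n_i$. Run $r$ independent flows from the subconfigurations $x_{S_i}$. Let $\lambda(\tau)$ be the decreasing rearrangement of all $n$ levels, and let $P^x_S$ be the law of the path $\lambda$. Define the polynomial

$$
U_S(y)=\prod_{i=1}^r\Delta(y_{S_i}),
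$$

with the indices in each block taken in increasing order. Then $U_S(x)>0$.

A function of $\lambda$ is symmetric in each block, so (2.3) can be applied to each flow in turn. With $c=\sum_i c_{n_i}$ we get

$$
U_S(x)\,P^x_S[F]=e^{cT}\,Q^x\big[F(\lambda)\,U_S(\xi(T))\big]. \tag{2.4}
$$

On the right, $\lambda$ is the decreasing rearrangement of $\xi$. The two sides define finite signed measures which agree on cylinder sets. Hence (2.4) holds for every bounded measurable function of the path on $[0,T]$.

### 2.2 Linear inter-relationships

The right side of (2.4) depends on $S$ only through $U_S$, and does so linearly. Put $V=\sum_S b_SU_S$ for real coefficients $b_S$. If $V\equiv0$, it follows that $\sum_S b_SU_S(x)P_S^x=0$.

Conversely, suppose that this measure vanishes. In (2.4) take $F=\varphi(\lambda(T))\,\mathbf 1\{\text{no two levels meet in }[0,T]\}$. On this event $\xi(T)=\lambda(T)$, so the Karlin–McGregor formula gives

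$$
\int_{y_1>\dots>y_n}\varphi(y)\,V(y)\det[p_T(x_j,y_k)]\,dy=0
$$

for all bounded $\varphi$. Thus the polynomial $V$ vanishes on an open set, and so identically. We have proved the following.

**Theorem 1.** *For Gaussian or Laguerre flows, fixed block sizes and any $x_1>\dots>x_n$,*

$$
\sum_S b_S\,U_S(x)\,P^x_S=0\quad\Longleftrightarrow\quad \sum_S b_S\,U_S\equiv0 .
$$

### 2.3 Orthogonal initial conditions

From now on $r=2$. We write $S$ for the first block and $k=|S|$, so that $U_S(y)=\Delta(y_S)\Delta(y_{S^c})$.

Take $k=\lfloor n/2\rfloor$ and let $\mathrm{ev}=\{2,4,\dots,2k\}$. Gunson's identity [16], [13, Lemma 4.1] is a special case of (A.1) below, and reads

$$
\sum_{|S|=k}U_S\equiv2^k\,U_{\mathrm{ev}}.
$$

By Theorem 1 it lifts to an identity between measures on paths,

$$
\sum_{|S|=k}U_S(x)\,P^x_S=2^k\,U_{\mathrm{ev}}(x)\,P^x_{\mathrm{ev}}. \tag{2.5}
$$

Superpose independent samples of $\mathrm{OE}_k(f)$ and $\mathrm{OE}_{n-k}(f)$. The ordered union $x$ and the set $S$ of positions occupied by the first sample have joint density proportional to $\prod_jf(x_j)\,U_S(x)$. Multiplying (2.5) by $\prod_j f(x_j)$ and integrating therefore gives the basic result.

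**Theorem 2.** *Let $k=\lfloor n/2\rfloor$, and let $f\ge0$ be any weight for which $\mathrm{OE}_k(f)$ and $\mathrm{OE}_{n-k}(f)$ are normalizable. Let $X,X'$ be independent flows with these initial laws, both Gaussian or both Laguerre with the same $a\ge0$. Let $Y,Z$ be flows of the same type, started from the even and the odd labelled points of $X(0)\cup X'(0)$, and independent given these points. Then*

$$
\big(X(\tau)\cup X'(\tau)\big)_{\tau\ge0}\overset d=\big(Y(\tau)\cup Z(\tau)\big)_{\tau\ge0}.
$$

By conditioning on the union, the two pairs can be placed on one probability space so that their unions coincide for all $\tau$.

## 3 The Laguerre ensemble

### 3.1 $\beta=1$ initial conditions

For $N\ge2$ and $\nu>-1$, Theorems 4.3 and 4.4 of [13] give

$$
\mathrm{even}\big(\mathrm{OE}_N(x^\nu e^{-x/2})\cup\mathrm{OE}_{N+1}(x^\nu e^{-x/2})\big)=\mathrm{UE}_N(x^{2\nu+1}e^{-x}), \tag{3.1}
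$$

$$
\mathrm{even}\big(\mathrm{OE}_N(e^{-x/2})\cup\mathrm{OE}_{N}(e^{-x/2})\big)=\mathrm{UE}_N(e^{-x}). \tag{3.2}
$$

The initial condition of [12] has $\nu=a/2$. It is pointed out in [12, §5.5] that this does not match a real $(m+a)\times m$ matrix with standard Gaussian entries, which has $\nu=(a-1)/2$. The latter value is exactly the one for which the right side of (3.1) is the equilibrium of the flow. Theorem 2 therefore gives the following.

**Theorem 3.** *Let $a\ge0$ be an integer and $N\ge2$. Run two independent Laguerre processes (1.2) from real standard Gaussian matrices of sizes $(N+a)\times N$ and $(N+1+a)\times(N+1)$. There is a coupling in which their superposed spectra contain, for all $\tau$ simultaneously, a stationary flow with marginal $\mathrm{UE}_N(x^ae^{-x})$.*

*For $a=0$ the same holds for two independent flows of $N$ levels started from $\mathrm{OE}_N(e^{-x/2})$, the initial condition of [12].*

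### 3.2 A discrete parameter

The soft edge is most easily reached through a variant in which increasing the parameter means descending an interlacing array.

Let $u_{ij}$, $1\le j\le i\le N$, be independent exponential variables, with mean $2$ for $i=j$ and mean $1$ otherwise. Let $L(i,j)$ be the largest sum of these weights along an up-right path from $(1,1)$ to $(i,j)$ inside the triangle. This is half-space last passage percolation at the critical boundary strength.

Let $v_{ij}$, $1\le i\le N+1$, $1\le j\le N$, be independent exponential variables, with mean $2$ for $i=N+1$ and mean $1$ otherwise. Let $\tilde L(i,j)$ be the last passage times in this rectangle.

A *pattern* is a sequence of non-negative interlacing rows $x^{(1)},\dots,x^{(N)}$, where row $m$ has $m$ entries. Write $|x|$ for the sum of a row. We use the continuous Robinson–Schensted–Knuth correspondence [4], [10, Ch. 10], which gives the following two descriptions.

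* The symmetric extension of $u$ corresponds to one pattern, with $x^{(m)}_1=L(N,m)$. The density of the pattern is proportional to $e^{-|x^{(N)}|/2}$.
* The array $v$ corresponds to two patterns, with $y^{(m)}_1=\tilde L(m,N)$ and $z^{(m)}_1=\tilde L(N+1,m)$. Their last rows $y,z$ satisfy $z_1>y_1>\dots>z_N>y_N>0$. The joint density is proportional to $e^{-|y|-(|z|-|y|)/2}=e^{-(|y|+|z|)/2}$.

Fix $s_1,\dots,s_N$. Let $I_m(x)$ be the volume of the set of $m$-row patterns with last row $x$ in which, for each $l\le m$, the entries of row $l$ are at most $s_l$.

We claim that $I_m(x)=\det[f_i(x_j)]_{i,j=1}^m$ for some functions $f_i$ depending on $m$. This is clear for $m=1$. If it holds for $m-1$, integration over $x_{j+1}<y_j<x_j$ gives $\det[F_i(x_j)-F_i(x_{j+1})]$, where $F_i(x)=\int_0^xf_i$. This is the $m\times m$ determinant formed from the functions $F_1,\dots,F_{m-1},1$. Multiplying each of them by $\mathbf 1\{x\le s_m\}$ completes the induction.

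The identity (A.1) therefore applies to $I=I_N$. Merging the two sets of integration variables,

$$
\begin{aligned}
\Pr\big(L(N,m)\le s_m\ \forall m\big)^2&=C\int_{x_1>\dots>x_{2N}>0}e^{-|x|/2}\sum_{|S|=N}I(x_S)I(x_{S^c})\,dx\\
&=2^NC\int_{z_1>y_1>\dots>y_N>0}e^{-(|y|+|z|)/2}\,I(y)I(z)\,dy\,dz .
\end{aligned}
$$

The last line is a constant times the probability that $\tilde L(m,N)\le s_m$ and $\tilde L(N+1,m)\le s_m$ for all $m$. Letting every $s_m\to\infty$ shows that the constant is $1$.

**Theorem 4.** *If $L'$ is an independent copy of $L$, then jointly for $m=1,\dots,N$,*

$$
\max\{L(N,m),L'(N,m)\}\overset d=\max\{\tilde L(m,N),\tilde L(N+1,m)\}. \tag{3.3}
$$

The single case $m=N$ belongs to the static theory of [13, 14].

### 3.3 The thermodynamic limit

Put $\sigma=2^{4/3}N^{1/3}$. For $t\ge0$ let $k=\lfloor2^{5/3}N^{2/3}t\rfloor$, and define

$$
\mathcal H_N(t)=\frac{L(N,N-k)-4N+2k}{\sigma},\qquad \mathcal Z_N(t)=\frac{\tilde L(N+1,N-k)-4N+2k}{\sigma},
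$$

$$
\mathcal A_N(t)=\frac{\tilde L(N,N-k)-4N+2k}{\sigma},\qquad \mathcal A_N(-t)=\frac{\tilde L(N-k,N)-4N+2k}{\sigma},
$$

$$
B_N(t)=\frac1\sigma\sum_{l=0}^{k-1}(v_{N+1,N-l}-2).
$$

We use three known limits. Each holds in distribution, uniformly on compact sets.

1. $\mathcal H_N\to\mathcal H$, where $\mathcal H(t)$ is the value at $(0,0;t,1)$ of the critical half-space directed landscape. It is continuous, and almost surely $\mathcal H(t)=-t^2+O(\log^2t)$ as $t\to\infty$ [8, Theorems 1.1 and 1.6].
2. $\mathcal A_N\to\mathcal A$, where $\mathcal A(u)+u^2$ is the stationary Airy$_2$ process [7]. Almost surely $\mathcal A(u)=-u^2+o(|u|)$.
3. $B_N\to B$, a Brownian motion with $\operatorname{Var}B(t)=2t$, by Donsker's theorem. It is independent of $\mathcal A$, since $B_N$ is independent of $\mathcal A_N$.

The process $\mathcal H(t)+t^2$ is the top level of the soft edge orthogonal-unitary transition of [12], whose density is (1.4); see [25] and [2, Theorem 1.7].

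#### Asymptotics of $\mathcal Z_N$

Decompose a path according to the point where it enters the last column:

$$
\tilde L(N+1,N-k)=\max_{k\le l<N}\Big(\tilde L(N,N-l)+\sum_{i=k}^{l}v_{N+1,N-i}\Big).
$$

Fix $R>t$ and split the maximum at $l=\lfloor2^{5/3}N^{2/3}R\rfloor$. After scaling, the maximum over the smaller values of $l$ converges to

$$
\max_{t\le u\le R}\big(\mathcal A(u)+B(u)-B(t)\big). \tag{3.4}
$$

This holds jointly with $\mathcal A_N$ and for finitely many $t$. Note that (3.4) is at least $\mathcal A(t)$, whatever the value of $R$.

The maximum over the remaining values of $l$ scales exactly to $\mathcal Z_N(R)+B_N(R)-B_N(t)$. By (3.3), $\mathcal Z_N(R)$ is stochastically bounded by the larger of two copies of $\mathcal H_N(R)$. Hence, for every $K$,

$$
\limsup_{N\to\infty}\Pr\big(\mathcal Z_N(R)+B_N(R)-B_N(t)>-K\big)\le2\Pr\Big(\mathcal H(R)\ge-\frac{R^2}2\Big)+\Pr\Big(B(R)-B(t)\ge\frac{R^2}2-K\Big).
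$$

The right side tends to $0$ as $R\to\infty$. So the finite-dimensional distributions of $(\mathcal A_N,\mathcal Z_N)$ converge to those of $(\mathcal A,\mathcal Z)$, where

$$
\mathcal Z(t)=\max_{u\ge t}\big(\mathcal A(u)+B(u)-B(t)\big). \tag{3.5}
$$

By the parabolic decay of $\mathcal A$, this maximum is attained and is continuous in $t$. We may now pass to the limit in (3.3).

**Theorem 5.** *Let $\mathcal H'$ be an independent copy of $\mathcal H$. As continuous processes on $t\ge0$,*

$$
\max\{\mathcal H(t),\mathcal H'(t)\}\overset d=\max\Big\{\mathcal A(-t),\ \max_{u\ge t}\big(\mathcal A(u)+B(u)-B(t)\big)\Big\}. \tag{3.6}
$$

This determines the law of $\mathcal H$: each of its joint distribution functions is the square root of the corresponding one for the right side. At $t=0$ it reduces to the known variational formula for the square of the GOE Tracy–Widom distribution (see [6]). For fixed $t$, the variable $\mathcal Z(t)+t^2$ has the rank one Baik–Ben Arous–Péché law [3, 6], as (1.4) suggested.

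## 4 The Gaussian ensemble

### 4.1 $\beta=1$ initial conditions

Take $f(x)=e^{-x^2/2}$ and $n=2N+1$ in Theorem 2. By (1.3), $Y(0)$ has the equilibrium law, so $Y$ is stationary. By Gunson's identity, the joint p.d.f. of $y=Y(0)$ and $z=Z(0)$ is proportional to

$$
\Delta(y)\Delta(z)\,e^{-\frac12\sum y_j^2-\frac12\sum z_j^2},\qquad z_1>y_1>\dots>y_N>z_{N+1}. \tag{4.1}
$$

This has a known matrix realization [10, Ch. 4]. Border a Hermitian matrix with spectrum $y$ by a column of independent complex Gaussians of mean square $1$, and by a standard real Gaussian in the corner. On the interlacing region, the new spectrum has density proportional to

$$
\frac{\Delta(z)}{\Delta(y)}\,e^{-\frac12\sum z_j^2+\frac12\sum y_j^2}.
$$

Multiplying by the p.d.f. $\mathrm{UE}_N(e^{-x^2})$ of $y$ gives (4.1). This establishes (1.5).

**Theorem 6.** *Let $N\ge2$, and let $X,X'$ be independent Gaussian flows started from $\mathrm{OE}_N(e^{-x^2/2})$ and $\mathrm{OE}_{N+1}(e^{-x^2/2})$. There is a coupling in which $X(\tau)\cup X'(\tau)=Y(\tau)\cup Z(\tau)$ for all $\tau$. Here $Y(0)$ is the spectrum of an $N\times N$ GUE matrix, $Z(0)$ is that of the same matrix bordered as above, and the two flows are independent given their initial values. In particular $Y$ is stationary.*

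Inclusion of one point configuration in another is preserved by vague limits. The inclusions in Theorems 3 and 6 therefore persist in any edge or bulk scaling in which the individual spectra converge in distribution.

### 4.2 $\beta=4$ initial conditions

By [12, §4.2], the soft edge density of the symplectic-unitary transition is

$$
\rho_4(s;t)=\int_0^\infty\mathrm{Ai}(s+v)^2\,dv-\frac12\,\mathrm{Ai}(s)\int_0^\infty\mathrm{Ai}(s+v)e^{-vt}\,dv .
$$

Fix $t$ and let $s\to\infty$. Each of the two terms is asymptotic to $\mathrm{Ai}(s)^2/(2\sqrt s)$. The first term is the density $\rho_2(s)$ of the Airy point process, so $\rho_4(s;t)/\rho_2(s)\to0$.

If $r$ superposed copies contained an Airy point process, we would have $\rho_2\le r\rho_4$. Hence no finite number of copies contains one, at any finite $t$.

## 5 The level crossings

Theorem 2 shows that different assignments of the initial levels to the two spectra can produce the same superposed motion. We now determine how much of the assignment can be recovered from $\lambda$. Fix $x$ and $1\le k\le n/2$, and let $|S|=k$. The argument is a Brownian version of the recolouring of two families of lattice paths used in [15, 24, 19].

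### 5.1 The diagram of a path

Under $Q^x$, two of the gaps $\lambda_i-\lambda_{i+1}$ almost surely never vanish at the same time. Indeed, Brownian motion does not hit a subspace of codimension two, and Girsanov's theorem transfers this to (2.1). In the Laguerre case one uses the variables $\sqrt{\xi_j}$, which do not reach $0$ because $a\ge0$. By (2.4) the same is true under $P_S^x$.

Let $\tau_1$ be the first time that a gap vanishes, and let $i_1$ be its index. Inductively, let $\tau_{m+1}$ be the first time after $\tau_m$ that a gap with index $i_{m+1}\ne i_m$ vanishes. These times cannot accumulate, since two gaps would vanish at a finite limit point. Let $\ell$ be their number in $[0,T]$.

Draw $n$ horizontal strands over $[0,T]$. At each $\tau_m$, cut strands $i_m$ and $i_m+1$, join the two incoming ends to each other, and join the two outgoing ends to each other. The result is a Temperley–Lieb diagram $D_T$. It consists of:

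* *initial arcs*, which join two starting points;
* *final arcs*, which join two end points;
* *through strands*, which join a starting point to an end point;
* closed loops.

An initial arc, once formed, is present for all larger $T$. Let $\alpha(\lambda)$ be the set of all initial arcs that are ever formed.

By a *pairing* we mean $k$ disjoint non-crossing arcs on $\{1,\dots,n\}$, with no unpaired point between the ends of an arc. Write $S\sim\alpha$ if $S$ contains exactly one end of each arc of $\alpha$. For each pairing there are $2^k$ such sets.

### 5.2 Averaging over the labels

Work under $Q^x$. Let $\epsilon_m=1$ if the two particles that meet at $\tau_m$ are, at time $\min(\tau_{m+1},T)$, in the opposite order to the one they had just before $\tau_m$. Otherwise let $\epsilon_m=0$.

Exchange the trajectories of these two particles after $\tau_m$. By the strong Markov property this preserves $Q^x$. It leaves $\lambda$ unchanged, flips $\epsilon_m$, and leaves the other $\epsilon$'s unchanged. So, given $\lambda$ on $[0,T]$, the variables $\epsilon_1,\dots,\epsilon_\ell$ are independent fair bits.

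Let $\theta_i$ act on polynomials by exchanging variables $i$ and $i+1$. Then

$$
U_S(\xi(T))=\big(\theta_{i_\ell}^{\epsilon_\ell}\cdots\theta_{i_1}^{\epsilon_1}U_S\big)(\lambda(T)),
$$

and consequently

$$
Q^x\big[U_S(\xi(T))\,\big|\,\lambda\big]=2^{-\ell}\big((1+\theta_{i_\ell})\cdots(1+\theta_{i_1})U_S\big)(\lambda(T)). \tag{5.1}
$$

Regard membership of $S$ and of $S^c$ as two colours. If $i$ and $i+1$ have the same colour, then $\theta_iU_S=-U_S$. If they have different colours, then $\theta_iU_S=U_{S'}$, where $S'$ is obtained by exchanging those two colours.

Thus (5.1) equals $2^{-\ell}\sum U_{S_T}(\lambda(T))$. The sum is over the colourings of the horizontal segments of $D_T$ which equal $S$ at time $0$ and change colour at every turn, and $S_T$ is the colouring at time $T$.

The two ends of an initial arc have opposite colours, so the sum is empty if $D_T$ has more than $k$ initial arcs.

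Let $E_{\alpha,T}$ be the event that the initial arcs of $D_T$ form exactly the pairing $\alpha$. On this event the sum is empty unless $S\sim\alpha$. If $S\sim\alpha$, every through strand starts in $S^c$, while each loop and each final arc can be coloured freely in two ways. The value of the sum then does not depend on $S$. By (2.4),

$$
U_S(x)\,P_S^x(A\cap E_{\alpha,T})=U_{S'}(x)\,P_{S'}^x(A\cap E_{\alpha,T})\qquad(S,S'\sim\alpha) \tag{5.2}
$$

for every event $A$ determined by the path up to time $T$. The left side is zero if $S\not\sim\alpha$.

### 5.3 The limit $T\to\infty$

We check that under $P^x_S$ all $k$ arcs are eventually formed.

Consider the event that the first spectrum lies entirely above the second. It has equilibrium probability $p>0$. From every starting point, convergence to equilibrium shows that it occurs at infinitely many integer times with probability at least $p$. By the Markov property and Lévy's zero-one law, this probability is $1$. The same applies with the spectra exchanged. So there are almost surely integers $T_1<T_2$ such that the first spectrum is entirely above the second at $T_1$, and entirely below it at $T_2$.

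Let $D'$ be the diagram of the path over $[T_1,T_2]$. Only levels of different spectra can meet, so the two actual spectra colour $D'$ with a change of colour at every turn. A through strand has an even number of turns, and so has the same colour at both ends.

Suppose that a through strand of $D'$ has the first colour. Arcs use the two colours equally and $n-k\ge k$, so another through strand has the second colour. The order of these two strands is reversed between $T_1$ and $T_2$, which is impossible in a planar diagram. Hence $D'$ has only $n-2k$ through strands.

Apart from at most one closed loop, $D_{T_2}$ is the concatenation of $D_{T_1}$ and $D'$. It therefore has at most $n-2k$ through strands, and so at least $k$ initial arcs. By Section 5.2 it has exactly $k$.

It follows that $E_{\alpha,T}$ increases, up to null sets, to $\{\alpha(\lambda)=\alpha\}$. Letting $T\to\infty$ in (5.2), we see that the measure

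$$
\mu^x_\alpha=U_S(x)\,P^x_S\big(\,\cdot\,\cap\{\alpha(\lambda)=\alpha\}\big)
$$

is the same for all $S\sim\alpha$.

**Theorem 7.** *For Gaussian or Laguerre flows and $1\le|S|=k\le n/2$, the set $\alpha(\lambda)$ is $P_S^x$-almost surely a pairing with $S\sim\alpha(\lambda)$. There are mutually singular finite measures $\mu_\alpha^x$, carried by $\{\alpha(\lambda)=\alpha\}$ and independent of $S$, such that*

$$
U_S(x)\,P^x_S=\sum_{\alpha:\,S\sim\alpha}\mu^x_\alpha. \tag{5.3}
$$

Suppose now that $S$ is random, with probabilities $q(S)$. By (5.3), the law of $\lambda$ is

$$
\sum_\alpha\Big(\sum_{S\sim\alpha}\frac{q(S)}{U_S(x)}\Big)\mu_\alpha^x, \tag{5.4}
$$

and the conditional probability of $S$ given the entire path is proportional to $\mathbf 1\{S\sim\alpha(\lambda)\}\,q(S)/U_S(x)$. The pairing is thus all that the motion reveals about $S$.

For two orthogonal ensembles with a common weight we have $q(S)\propto U_S(x)$. An observer of the whole motion then learns $k$ pairs of initial levels, each containing one level from each spectrum. The $2^k$ ways of assigning them remain equally likely.

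When $k=\lfloor n/2\rfloor$, the set $\mathrm{ev}$ is compatible with every pairing. Summing (5.3) over $S$ then recovers (2.5) and explains its factor $2^k$.

## 6 Discussion

### 6.1 Connection with the Gaussian free field

Let $n=2k$, and write $|\mu^x_\alpha|$ for the total mass. Put $\chi_j=1$ on $S$ and $\chi_j=-1$ off $S$. Taking total masses in (5.3) and dividing by $\Delta(x)^{1/2}$ gives

$$
\sum_{\alpha:\,S\sim\alpha}\frac{|\mu_\alpha^x|}{\Delta(x)^{1/2}}=\prod_{i<j}(x_i-x_j)^{\chi_i\chi_j/2}. \tag{6.1}
$$

Restrict $S$ to the sets which consist of the smaller ends of the arcs of some pairing. Then (6.1) is the invertible linear system of Kenyon and Wilson [19]. Peltola and Wu [23, Theorem 1.5] proved that its solution is the family of pure partition functions of multiple $\mathrm{SLE}_4$.

By [23, Theorem 1.4], these functions are positive. After division by their sum, they are the connection probabilities of the level lines of the Gaussian free field in the half-plane, with boundary values $\pm\pi/2$ that change sign at $x_1,\dots,x_{2k}$.

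For two orthogonal ensembles, (5.4) is a multiple of $\sum_\alpha\mu_\alpha^x$. We obtain the following, in which the explicit formula is that of [23, (1.8)].

**Corollary 8.** *Take two independent Gaussian or Laguerre flows started from $\mathrm{OE}_k(f)$, and condition on the initial union $x$. Then $\alpha(\lambda)$ has the law of the pairing formed by these level lines. In particular, for $i$ odd and $l$ even,*

$$
\Pr\big(\{i,l\}\in\alpha(\lambda)\,\big|\,x\big)=\prod_{j\ne i,l}\left|\frac{x_j-x_i}{x_j-x_l}\right|^{(-1)^j}.
$$

No scaling limit is involved, and the law is the same for both types of flow and for all $a\ge0$.

### 6.2 Connection with other initial conditions

Theorem 2 singles out orthogonal symmetry. Let $n=2k\ge4$ and $f>0$, and replace $\Delta$ by $\Delta^\beta$ in the two initial p.d.f.'s. Then $q(S)\propto U_S(x)^\beta$. Since every $\mu_\alpha^x$ is non-zero, (5.4) equals $P^x_{\mathrm{ev}}$ only if $\sum_{S\sim\alpha}U_S(x)^{\beta-1}$ is independent of $\alpha$.

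Compare a pairing containing $\{1,2\},\{3,4\}$ with the one obtained by replacing these arcs by $\{1,4\},\{2,3\}$. After common terms are cancelled, the first sum runs over sets that separate $1$ from $2$, and the second over sets that do not.

As $x_1-x_2\to0$, each $U_S$ in the first sum has a positive limit, while each in the second tends to $0$. For $\beta\ne1$ the sums therefore differ on an open set of $x$. So within this family the conclusion of Theorem 2 holds only for $\beta=1$.

### 6.3 Connection with the bulk

The circular flow of $N$ levels [22], [10, Ch. 11] also has a Green function of the form (2.2), on $2\pi>x_1>\dots>x_N\ge0$. Now $\Delta(x)=\prod_{j<k}2\sin\frac12(x_j-x_k)$, and $p_\tau(x,y)$ is replaced by

$$
\sum_{l\in\mathbb Z}(-1)^{l(N-1)}h_\tau(x,y+2\pi l),
$$

where $h_\tau$ is the heat kernel on the line.

The function $\Delta$ acquires the same sign $(-1)^{N-1}$ when one variable is shifted by $2\pi$. Hence (2.4) holds for two flows of $N$ levels, with $\xi$ a Brownian motion on the line and $\lambda$ its rearrangement modulo $2\pi$.

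Since $\Delta$ is a constant times a determinant of exponentials, (A.1) applies. We obtain (2.5), and so Theorem 2, with $n=2N$. Let a fair coin decide which of the two alternating sets is called $Y(0)$. By Gunson's theorem [16], both $Y(0)$ and $Z(0)$ are then circular unitary ensembles.

**Theorem 9.** *The superposition of two independent circular orthogonal-unitary transitions of size $N$ has the same law, as a process, as the superposition of two suitably coupled stationary circular unitary flows of size $N$.*

Let $\Lambda$ be a finite sum of bounded real linear statistics, taken at arbitrary values of $\tau$. In the coupling, $\Lambda(X)+\Lambda(X')=\Lambda(Y)+\Lambda(Z)$. So for every convex $\Phi$,

$$
\mathbb E\,\Phi\Big(\frac{\Lambda(X)+\Lambda(X')}2\Big)\le\mathbb E\,\Phi\big(\Lambda(Y)\big). \tag{6.2}
$$

In particular $\operatorname{Var}\Lambda(X)\le2\operatorname{Var}\Lambda(Y)$. The factor $2$ between orthogonal and unitary initial conditions, found for slowly varying statistics in [12, §5.4], is thus an exact upper bound on the circle for every $N$.

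Similarly, the probability that $X(\tau)$ avoids a given Borel set is at most the square root of the corresponding unitary probability.

### 6.4 Connection with the KPZ fixed point

Let $g:[0,\infty)\to[-\infty,\infty)$ be upper semicontinuous, not identically $-\infty$, and bounded above by a linear function. Extend it to the line by

$$
\hat g(u)=g(-u)\quad(u\le0),\qquad \hat g(u)=\sup_{0\le t\le u}\big(g(t)+B(u)-B(t)\big)\quad(u\ge0).
$$

On the left $\hat g$ is the mirror image of $g$. On the right it is a Brownian motion reflected upwards off $g$. Adding $g(t)$ to both sides of (3.6) and taking the supremum over $t$ gives

$$
\Pr\Big(\sup_{t\ge0}\big(\mathcal H(t)+g(t)\big)\le s\Big)^2=\Pr\Big(\sup_{u\in\mathbb R}\big(\mathcal A(u)+\hat g(u)\big)\le s\Big). \tag{6.3}
$$

By reversal of the lattice paths, the supremum on the left has the law of the critical half-space KPZ fixed point with initial data $g$, observed at the boundary at time $1$. The supremum on the right is the full-space KPZ fixed point with the random initial data $\hat g$, observed at the origin at time $1$.

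Other links between the two geometries are known. Barraquand and Wang [5] match a half-space point-to-point polymer with a full-space point-to-line polymer. Syed [26] constructs the critical half-space Airy sheet from an extended full-space sheet. Those results concern a single copy of the half-space model, whereas (6.3) concerns two independent copies and needs only the ordinary Airy$_2$ process.

## Appendix A

Let $k=\lfloor n/2\rfloor$, and let $f_1,\dots,f_{n-k}$ be arbitrary functions. For a set $S$ of indices, taken in increasing order, write $d_S=\det[f_i(x_j)]_{1\le i\le|S|,\ j\in S}$. We show that

$$
\sum_{|S|=k}d_S\,d_{S^c}=2^k\,d_{\mathrm{ev}}\,d_{\mathrm{ev}^c}. \tag{A.1}
$$

For $f_i(x)=x^{i-1}$ this is the identity of [16] and [13, Lemma 4.1].

Form the $n\times n$ matrix whose first $n-k$ rows are $(f_i(x_j))_j$ and whose last $k$ rows are $((-1)^jf_i(x_j))_j$, $i\le k$. Expand its determinant along the last $k$ rows. The factor $\prod_{j\in S}(-1)^j$ cancels the dependence of the Laplace sign on $S$. So the determinant equals the left side of (A.1), up to a sign depending only on $n$.

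Alternatively, add row $i$ to row $n-k+i$ for each $i\le k$. The last $k$ rows then have entries $2f_i(x_j)$ in the $k$ even columns, and zeros elsewhere. So the determinant also equals the right side of (A.1), up to a sign depending only on $n$.

The two signs agree. For $f_i(x)=x^{i-1}$ and $x_1<\dots<x_n$, all the terms in (A.1) are positive.
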